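# Which Protein Languages Are Translations of Local DNA Languages?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Persistent splicing systems generate exactly the strictly locally testable languages. Splicing acts on DNA, however, while the sequences to be learned are often translations of DNA. We determine what these translations can be. A protein language is the translation of a strictly locally testable DNA language iff it is regular and all sufficiently long strings of methionine and tryptophan are constants for it. The theorem extends to a class of block codes that includes the letter-to-letter codings. We also find the leading term of the worst-case window width. For a coding with $h$ preimages per letter, it is $\log_h n$ for deterministic and $2\log_h n$ for nondeterministic $n$-state automata. This settles the asymptotic width in the extended Medvedev theorem and halves the known bound in the deterministic case. Finally, we give an explicit choice of synonymous codons for all 20 amino acids under which any 11 consecutive nucleotides reveal the reading frame. For $k\ge4$, it turns strictly $k$-testable protein languages into strictly $3k$-testable DNA languages, and $3k$ is optimal.

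**Index Terms**—Local languages, splicing systems, genetic code, Medvedev's theorem, reading frame, descriptional complexity.

## 1 Introduction

Head [10] proved that persistent splicing, a model of DNA recombination, generates precisely the strictly locally testable languages. Yokomori and Kobayashi [20] took this as grounds for learning protein families as strictly locally testable languages, after coding the 20 amino acids by six letters or by two. They carried the outcome back to DNA by regarding a strictly $k$-testable protein language as a $3k$-testable language of nucleotides.

The genetic code stands between the theorem and its application, and it affects locality in both directions. Synonymous codons can store information that translation erases, so a local DNA language may have a nonlocal translation. Conversely, a window of nucleotides need not show where codons begin, so the DNA spellings of a local protein language may fail to be local. This raises a question: *which protein languages are translations of strictly locally testable DNA languages, and how wide must the window be?*

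We answer it for a class of block codes that contains the standard genetic code and its compositions with both codings of [20]. Apart from regularity, the only obstruction comes from letters with a single codon. In particular, *every* regular language over either reduced alphabet of [20] is the translation of a persistent splicing language.

The width is of interest even for letter-to-letter codings. Crespi Reghizzi and San Pietro [3] showed that, with $h\ge2$ preimages per letter, every $n$-state language is the image of a strictly locally testable language of width $O(\log_h n)$. They asked whether another construction gives better parameters. Their method writes out states one after another and uses a window that holds two of them, so its width is at least $2\log_h n$. We prove that no method can improve the factor 2 for nondeterministic automata. For deterministic automata we lower it to 1, which is optimal.

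Section 2 fixes terminology. Section 3 proves the characterization and the bounds on the width. Section 4 applies them to the genetic code and gives the explicit choice of codons. Section 5 discusses earlier work and remaining questions.

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

Positions in a string $w$ are numbered from 0, and $w[i,j)$ is the factor occupying positions $i,\dots,j-1$. The empty string is $\lambda$, and $u\backslash L=\{v\mid uv\in L\}$. We write DFA and NFA for deterministic and nondeterministic finite automaton. Transitions of a DFA may be undefined.

As in [15], [20], a language $D$ is *strictly $k$-testable* if there is a triple $(A,B,C)$ of sets of strings of length $k$ with the following property. A string of length at least $k$ lies in $D$ iff its prefix of length $k$ is in $A$, its suffix of length $k$ is in $B$, and its interior factors of length $k$ are in $C$. An occurrence of a factor is *interior* if it contains neither the first nor the last position. Shorter strings are unrestricted. A language is *strictly locally testable* if it is strictly $k$-testable for some $k$.

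A string $c$ is a *constant* for $L$ if $ucv,\,u'cv'\in L$ implies $ucv'\in L$ (see [6]). If $c$ is a constant and $uc$ is a prefix of a string of $L$, then

$$uc\backslash L=\{v\mid u'cv\in L\text{ for some }u'\},\tag{1}$$

which does not depend on $u$.

We use McDiarmid's inequality [14]. If $f$ is a function of independent random variables, and changing the variable indexed by $y$ changes $f$ by at most $c_y$, then

$$\Pr[\,|f-\mathbb Ef|\ge\varepsilon\,]\le2\exp\Big(-2\varepsilon^2\Big/\sum_y c_y^2\Big).$$

### 2.2 Codes and Local Models

A *code* consists of finite alphabets $\Gamma$ and $\Sigma$, an integer $d\ge1$, and pairwise disjoint nonempty sets $X_a\subseteq\Gamma^d$ for $a\in\Sigma$. The elements of $X_a$ are the *codons* of $a$. Put $X=\bigcup_aX_a$, and let $\pi:X^*\to\Sigma^*$ replace each codon by its letter. A *spelling* of $w$ is an element of $\pi^{-1}(w)$. An occurrence of a factor in a spelling is *in frame* if it starts at a multiple of $d$.

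A letter is *rigid* if it has exactly one codon, and *flexible* otherwise. The codon of a rigid letter, and a string of rigid letters, are also called rigid. We assume that some letter is flexible, and put

$$h=\min\{|X_a|: a\text{ is flexible}\}.$$

A code is *tame* if every letter has a codon that starts at none of the positions $1,\dots,d-1$ of any product of two rigid codons. Codes with $d=1$ and codes without rigid letters are trivially tame. Section 4.1 shows that the standard genetic code is tame.

A *local model* of $L\subseteq\Sigma^*$ is a strictly locally testable language $D$ over $\Gamma$ with $D\subseteq X^*$ and $\pi(D)=L$. The *width* of $L$ is the least $k$ for which $L$ has a strictly $k$-testable model.

For $\rho\ge1$, we call $L$ *$\rho$-resetting* if every rigid string of length $\rho$ is a constant for $L$. When there is no rigid letter, every language is 1-resetting.

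## 3 Local Models of Regular Languages

Throughout this section, a tame code is fixed. Implied constants and the meaning of "large" depend only on the code and on $\rho$.

### 3.1 A Necessary Condition and a Sufficient Condition

LEMMA 1. *If $D$ is strictly $k$-testable, then every string $c$ with $|c|\ge k+1$ is a constant for $D$.*

PROOF. Let $ucv,\,u'cv'\in D$. The string $ucv'$ shares its prefix of length $k$ with the former and its suffix of length $k$ with the latter. An interior factor of length $k$ starting at a position at most $|u|$ ends before the last letter of $c$, so it is interior in $ucv$. One that starts later is interior in $u'cv'$. □

LEMMA 2. *If $L$ has a strictly $k$-testable model, then $L$ is regular and $(k+1)$-resetting.*

PROOF. The model is regular, and hence so is its translation. A rigid string $c$ of length $k+1$ has only one spelling, which is a constant for the model by Lemma 1. Given $ucv,\,u'cv'\in L$, take spellings of them in the model and cross them at this constant. The result spells $ucv'$. □

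For the converse, we will choose one spelling for each string of $L$ and take a local language containing the chosen spellings. The next lemma ensures that nothing unwanted is added. One may read $Y(x,t)$ as a set of safe continuations after position $t$.

LEMMA 3. *Let $T\subseteq N\subseteq\Gamma^*$ and $K\ge1$. Suppose that languages $Y(x,t)$, for $x\in T$ and $0\le t\le|x|$, satisfy:*

1) *$Y(x,0)\subseteq N$ and $\lambda\in Y(x,|x|)$;*
2) *$x[t,t+1)\,Y(x,t+1)\subseteq Y(x,t)$ for $t<|x|$;*
3) *for $t\ge K$, the language $Y(x,t)$ depends only on the string $x[t-K,t)$.*

*Then $T\subseteq D\subseteq N$ for some strictly $(K+1)$-testable language $D$.*

PROOF. Let $A$, $B$, and $C$ consist of the prefixes, the suffixes, and all factors of length $K+1$ of strings in $T$. Let $D$ contain the strings accepted by this triple and the strings of $T$ of length at most $K$. Then $T\subseteq D$.

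Let $z$ be accepted by the triple. All its factors of length $K+1$ occur in $T$. For $K\le t\le|z|$, let $Y_t$ be the language that Condition 3 attaches to $z[t-K,t)$. Condition 2 gives $z[t,t+1)Y_{t+1}\subseteq Y_t$. Since $z$ begins like a string of $T$, Conditions 1 and 2 give $z[0,K)Y_K\subseteq N$. Since $z$ ends like a string of $T$, we have $\lambda\in Y_{|z|}$. Hence $z\in N$. □

### 3.2 Beacons and Anchors

The spelling must reveal its own frame. A fixed marker cannot serve this purpose, because the string being spelled dictates much of the spelling. We use a random set of markers instead.

For a large integer $R$, put

$$m=R^2,\qquad b=R^3,\qquad p=R^{-4},\qquad\theta=1-1/|X|.$$

An *anchor* is the spelling of a rigid string of length $R$. A *random spelling* chooses its codons independently and uniformly.

An anchor that occurs out of frame covers $R-1$ whole codons of the spelling, and each of them straddles two rigid codons of the anchor. By tameness, for a random spelling of any string,

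$$\Pr[\text{an anchor starts at }t]\le\theta^{R-1}\qquad\text{whenever }d\nmid t.\tag{2}$$

LEMMA 4. *For large $R$, there is a subset of $\Gamma^{dm}$, whose elements we call beacons, with the following property. Let $v$ be any string, let $\xi$ be a random spelling of $v$, and let $E_t$ be the event that $\xi_t=\xi[t,t+dm)$ is a beacon. Then:*

1) *$\Pr[E_t]\le2p$;*
2) *$\Pr[E_t\cap E_{t'}]\le2p^2$ if $0<t'-t<dm$;*
3) *$\Pr[E_{di}]\ge p/2$ if $v[i,i+m)$ has no rigid factor of length $R$.*

PROOF. Declare each string of $\Gamma^{dm}$ that has no anchor as a factor to be a beacon, independently with probability $p$. Each probability in the statement is then a function of these choices. It involves at most $2m+1$ consecutive letters of $v$, so there are only $2^{O(R^2)}$ such functions.

If a window contains $R$ consecutive whole rigid codons, it is never a beacon, and Statements 1 and 2 are trivial. Otherwise at least $R-1$ of its whole codons spell flexible letters, since it has at least $R^2-1$ whole codons. For such windows,

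$$\Pr[\xi_t=y]\le2^{1-R}\ \text{ for every }y,\qquad\Pr[\xi_t=\xi_{t'}]\le2^{1-R}.$$

To see the second bound, expose the codons from left to right. On the event $\xi_t=\xi_{t'}$, each symbol of $\xi_{t'}$ repeats the symbol $t'-t$ places earlier. Hence each whole codon of $\xi_{t'}$ is forced by the codons before it.

Averaged over the choice of beacons, the three probabilities are therefore at most $p$, at most $p^2+2^{1-R}$, and, by (2), at least $p(1-dm\theta^{R-1})$, respectively.

Changing the status of one string $y$ changes any of the functions by at most

$$c_y=\Pr[\xi_t=y]+\Pr[\xi_{t'}=y],$$

where the second term is omitted for a single window. Since $\sum c_y\le2$ and $c_y\le2^{2-R}$, we have $\sum c_y^2\le2^{3-R}$. By McDiarmid's inequality, a deviation of $p^2/2$ from the mean has probability at most $2\exp(-2^{R-4}/R^{16})$. For large $R$, some choice of beacons avoids all $2^{O(R^2)}$ deviations, and this choice satisfies the three statements. □

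### 3.3 Writing Messages in Synonymous Codons

Let $R\ge\rho$. For $w\in\Sigma^*$, *block $j$* is the interval of positions $[jb,(j+1)b+m)$. Thus consecutive blocks overlap in $m$ positions. A block is *free* if it lies within $w$ and contains no rigid factor of length $\rho$. Put

$$H_0=h^{\lfloor(b-m)/\rho\rfloor-1}.$$

LEMMA 5. *Let $R$ be large. For every $w\in\Sigma^*$ and every assignment $\mu$ of messages in $\{1,\dots,H_0\}$ to its free blocks, one can choose a spelling $x(w,\mu)$ of $w$ so that the following holds. From any factor $y$ of $x(w,\mu)$ with $|y|\ge d(b+m)$, without knowing $w$, $\mu$, or the position of $y$, one can determine:*

1) *the codon boundaries in $y$;*
2) *the free blocks spelled wholly within $y$, and their messages.*

PROOF. Call the intervals $[jb,jb+m)$ that lie within $w$ *zones*. A zone is *open* if it has no rigid factor of length $R$. The maximal intervals outside the zones are *gaps*; each has fewer than $b$ letters.

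A *fault* in a spelling is an occurrence of an anchor out of frame, or an occurrence of a beacon anywhere other than exactly on an open zone. A fault has length at most $dm$, so it meets at most one zone and at most one gap.

*Spelling the zones.* Fix a zone and take a random spelling of $w$. If the zone is open, condition on its being spelled by a beacon. By Lemma 4 and (2), the expected number of faults meeting the zone is in either case at most

$$\eta=2dm\,(4p+2\theta^{R-1}/p)=O(R^{-2}).$$

Hence we can fix a spelling of this zone, a beacon if the zone is open, for which the conditional expectation is at most $\eta$. Do this separately for every zone. The bounds remain true when all zones are fixed at once, because no fault meets two zones. Since $\eta<1$, no fault lies within a zone.

*Spelling the gaps.* With the zones fixed and the gaps random, the expected number of faults meeting a given gap is at most

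$$2\eta+db\,(2p+\theta^{R-1})=O(1/R).$$

This is at most $1/2$ for large $R$. Call a spelling of the gap *admissible* if no fault meets it. Admissibility does not depend on the other gaps, and at least half of the spellings of each gap are admissible.

The gap inside a free block has at least $\lfloor(b-m)/\rho\rfloor$ flexible letters, and hence at least $H_0$ admissible spellings. If the message of the block is $i$, use the $i$th of them in lexicographic order. Spell all other gaps in any admissible way. The resulting string $x(w,\mu)$ has no fault.

*Decoding.* The factor $y$ contains the spelling of a whole zone, and hence a beacon or an anchor. All beacons and anchors occur in frame, which proves Statement 1.

The free blocks in $y$ are exactly the factors of $b+m$ codons that begin with a beacon and whose translation has no rigid factor of length $\rho$. Write such a factor as $\beta z\beta'$, where $\beta$ and $\beta'$ are beacons. A spelling $z'$ of $\pi(z)$ is admissible iff $\beta z'\beta'$ has no anchor out of frame and no beacon except at its two ends. Thus the rank of $z$ can be computed from $y$. □

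We now choose parameters for automata with at most $n$ states, where $n$ is large:

$$R=\lceil(\log_2n)^{1/4}\rceil,\quad\ell=R^5,\quad H=\lfloor H_0/(2\ell)\rfloor,\quad r=\lceil\log_H(2n)\rceil.$$

Since $\log_hH=b/\rho-O(R^2)$, we have

$$H^r\ge2n,\qquad rb=\rho\log_hn+O\big((\log n)^{3/4}\big).\tag{3}$$

Since $2H\ell\le H_0$, a message can hold a *flag*, a *digit* in $\{1,\dots,H\}$, and an *index* in $\{1,\dots,\ell\}$. The flag of block $j$ is always set iff $r$ divides $j$. Consequently, any $r$ consecutive free blocks reveal their numbers modulo $r$.

### 3.4 Constructing a Model From a DFA

A window of about $r$ blocks has room for only one state, and it must identify the current state wherever it is placed. We let each block carry a hash value of the state at its start. Any $r$ consecutive values leave a short list of candidates, and the index selects the right one.

LEMMA 6. *Let $n$ be large, and let a DFA have state set $Q$, with $|Q|\le n$, and transition function $\delta$. There are maps $\varphi_i:Q\to\{1,\dots,H\}$, indexed by the integers modulo $r$, with the following property. For every $i$, all $u_1,\dots,u_{r-1}\in\Sigma^b$, and all digits $z_0,\dots,z_{r-1}$, at most $\ell$ states occur as the last term of a sequence $q_0,\dots,q_{r-1}$ satisfying*

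$$q_s=\delta(q_{s-1},u_s)\quad(1\le s<r),\qquad\varphi_{i+s}(q_s)=z_s\quad(0\le s<r).$$

PROOF. Choose all values of the $r$ maps independently and uniformly. Fix $i$ and $u_1,\dots,u_{r-1}$, and consider $\ell+1$ sequences that obey $\delta$ and have distinct last terms. They are specified by their first terms, so there are at most $n^{\ell+1}$ choices. By determinism, they are pairwise distinct at every index. They therefore all produce the same digits with probability $H^{-r\ell}\le(2n)^{-\ell}$. Summing over all choices, the probability of failure is at most

$$r\,|\Sigma|^{rb}\,n\,2^{-\ell}=2^{O(R^4)-R^5}<1.\qquad\square$$

We call the set of these last terms the *list* of the given data.

LEMMA 7. *For large $n$, a $\rho$-resetting language $L$ accepted by a DFA with at most $n$ states has width at most $d(r+2)b+1$.*

PROOF. Order the states. For $w\in L$, let $q_j$ be the state reached after $jb$ letters. Give each free block $j$ the digit $\varphi_j(q_j)$.

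If blocks $j-r+1,\dots,j$ exist and are free, then their numbers modulo $r$, their letters, and their digits define a list that contains $q_j$. Let the index of block $j$ be the rank of $q_j$ in this list. Otherwise let the index be 1.

Let $T$ be the set of spellings that Lemma 5 provides for these strings and messages. Put

$$N=\pi^{-1}(L),\qquad K=d(r+2)b,\qquad Y(x,t)=x[0,t)\backslash N.$$

Conditions 1 and 2 of Lemma 3 are immediate. For Condition 3, let $w=\pi(x)$, $y=x[t-K,t)$, and $i=\lfloor t/d\rfloor$. By Lemma 5, $y$ determines the incomplete codon $x[di,t)$ and the letters spelled by the whole codons of $y$. These *visible* letters form a suffix of $w[0,i)$ of length at least $(r+2)b-1$. Since

$$Y(x,t)=x[di,t)\backslash\pi^{-1}\big(w[0,i)\backslash L\big),$$

it remains to determine $w[0,i)\backslash L$ from $y$.

If the visible letters contain a rigid factor of length $\rho$, then (1) gives the quotient at the end of that factor. The remaining visible letters give the quotient at $i$.

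Otherwise they contain $r$ consecutive blocks, all of which are free. Their flags, digits, and letters determine a list. The index of the last block then identifies the state at its start, and the remaining visible letters give the state at $i$.

Lemma 3 now yields $D$ with $T\subseteq D\subseteq\pi^{-1}(L)$. Since $\pi(T)=L$, the language $D$ is a model of $L$. □

### 3.5 Constructing a Model From an NFA

Here we write out sampled states, as in [3]. Some care is needed at rigid factors, because a constant determines a quotient of $L$ but need not determine a state of the NFA.

LEMMA 8. *For large $n$, a $\rho$-resetting language $L$ accepted by an NFA with at most $n$ states has width at most $d(2r+2)b+1$.*

PROOF. For a state $q$, let $V_q$ be the intersection of the quotients $u\backslash L$ over all strings $u$ that lead from an initial state to $q$. For each $w\in L$ fix an accepting run, and let $q_i$ be its state after $i$ letters. For $i\le i'$,

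$$w[i,|w|)\in V_{q_i}\subseteq w[0,i)\backslash L,\qquad w[i,i')\,V_{q_{i'}}\subseteq V_{q_i}.\tag{4}$$

By (3), the states can be given distinct names of $r$ digits. If block $sr+j$ is free, where $0\le j<r$, give it digit $j$ of the name of $q_{srb}$, and index 1. Let $T$ be the resulting set of spellings, and put $N=\pi^{-1}(L)$ and $K=d(2r+2)b$.

An interval $J=[i,j)$ is a *checkpoint* of $w$ in either of two cases, and it receives a language $Z(J)$:

- *First kind:* $w[i,j)$ is rigid and has length $\rho$. Put $Z(J)=w[0,j)\backslash L$.
- *Second kind:* $J=[srb,(s+1)rb+m)$ and its $r$ blocks are free. Put $Z(J)=w[i,j)\backslash V_{q_i}$.

Blocks overlap in $m\ge\rho$ positions, so no checkpoint contains another. Thus left ends and right ends order the checkpoints in the same way. Before them all, add the initial checkpoint $[0,0)$ with language $L$. Every checkpoint satisfies

$$w[j,|w|)\in Z(J)\subseteq w[0,j)\backslash L.\tag{5}$$

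We claim that if $J=[i,j)$ precedes $J'=[i',j')$, then

$$w[j,j')\,Z(J')\subseteq Z(J).\tag{6}$$

If $J$ is initial or of the first kind, this follows from (5) for $J'$. If both are of the second kind, it follows from (4). Suppose that $J$ is of the second kind and $J'$ of the first. Let $v\in Z(J')$, and let $u$ lead to $q_i$. Both $u\,w[i,|w|)$ and $w[0,j')\,v$ lie in $L$. Crossing them at the constant $w[i',j')$ gives $u\,w[i,j')\,v\in L$. Hence $w[i,j')\,v\in V_{q_i}$, which proves (6).

For $x\in T$ spelling $w$, define

$$Y(x,t)=x[dj,t)\backslash\pi^{-1}(Z(J)),$$

where $J=[i,j)$ is the last checkpoint with $dj\le t$. Condition 1 of Lemma 3 follows from (5). Condition 2 is trivial when $t$ and $t+1$ use the same checkpoint, and follows from (6) otherwise.

For Condition 3, the window $x[t-K,t)$ shows at least $(2r+2)b-1$ letters. These contain an interval $[srb,(s+1)rb+m)$, which is a checkpoint or contains one of the first kind. Hence the last checkpoint $J$ is wholly visible. By Lemma 5, it can be located from the letters and the flags. If it is of the first kind, (1) determines $Z(J)$. If it is of the second kind, its digits and letters determine $Z(J)$. Lemma 3 completes the proof. □

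Lemmas 2 and 7 together give the characterization.

THEOREM 9. *For a tame code, a language has a local model iff it is regular and $\rho$-resetting for some $\rho$.*

*Note:* Tameness cannot simply be omitted. If $d=2$ and a rigid letter $e$ has the codon $00$, then $e^+$ is regular and 1-resetting. Its only possible model is $(00)^+$, which is not strictly locally testable by Lemma 1.

### 3.6 Analysis of the Width

Assume now that at least two letters are flexible. Fix $\rho\ge1$, taking $\rho=1$ if no letter is rigid. Let $W_{\rm DFA}(n)$ be the largest width of a $\rho$-resetting language accepted by a DFA with at most $n$ states, and define $W_{\rm NFA}(n)$ likewise.

LEMMA 10.

1) *$W_{\rm DFA}(n)\ge d\rho\log_hn-O(1)$.*
2) *$W_{\rm NFA}(n)\ge2d\rho\log_hn-O(\log\log n)$.*

PROOF. Let $a$ be a letter with $h$ codons, let $a'$ be another flexible letter, and let $e$ be rigid if $\rho>1$. Put $s=ae^{\rho-1}$ and $s'=a'e^{\rho-1}$. No string of $\{s,s'\}^*$ has a rigid factor of length $\rho$, so every subset of $\{s,s'\}^*$ is $\rho$-resetting.

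For Statement 1, put $\nu=\lfloor n/\rho\rfloor$. The language $(s^\nu)^*$ has a DFA with at most $n$ states. Let $D$ be a strictly $k$-testable model of it, let $x\in D$ be very long, and put $j=\lceil(k+1)/(d\rho)\rceil$.

Consider the factors of $x$ of length $d\rho j$ that start at the positions $d\rho i$ for $0\le i<\nu$. Each spells $s^j$, and each is a constant for $D$ by Lemma 1. If two were equal, crossing $x$ with itself would give a string of $D$ whose length is not divisible by $d\rho\nu$. Hence they are distinct, and $h^j\ge\nu$. This proves Statement 1.

For Statement 2, put $\nu=\lfloor n/(2\rho)\rfloor$. For $G\subseteq\mathbb Z_\nu\times\mathbb Z_\nu$, let

$$L_G=\{s^is's^j\mid(i\bmod\nu,\ j\bmod\nu)\in G\}.$$

Over the symbols $s,s'$, this language has an NFA with two cycles of length $\nu$. The first counts $i$ upward, the second counts $j$ down to zero, and $G$ gives the transitions on $s'$ between them. Place before each state a chain that reads $e^{\rho-1}$. This gives an NFA over $\Sigma$ with at most $n$ states.

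Let $k=W_{\rm NFA}(n)$ and $k'\le k$. A factor of length $k'$ in a spelling of a string of $s^*s's^*$ is determined by three pieces of data:

- its starting position modulo $d\rho$;
- the place and codon of $a'$, if the factor meets that codon;
- the codons of at most $k/(d\rho)+2$ letters $a$.

So there are at most $\tau=O(k\,h^{k/(d\rho)})$ such factors.

Every $L_G$ has a strictly $k'$-testable model for some $k'\le k$, and we may take its triple to consist of such factors. The triple determines $L_G$ up to finitely many strings, and hence determines $G$. Therefore $2^{\nu^2}\le k\,2^{3\tau}$. Since $k=O(\log n)$ by Lemma 8, Statement 2 follows. □

Combining Lemmas 7, 8, and 10 with (3) determines both leading terms.

THEOREM 11. *For a tame code with at least two flexible letters, and $\rho$ as above,*

$$W_{\rm DFA}(n)=d\rho\log_hn+O\big((\log n)^{3/4}\big),$$

$$W_{\rm NFA}(n)=2d\rho\log_hn+O\big((\log n)^{3/4}\big).$$

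The projection $\Sigma\times\{1,\dots,h\}\to\Sigma$ used in [3] is the case $d=\rho=1$.

## 4 Application to the Genetic Code

### 4.1 Translations of Persistent Splicing Languages

Let $\Gamma=\{\mathtt a,\mathtt c,\mathtt g,\mathtt t\}$ and $d=3$, and let $X$ consist of the 61 sense codons of the standard code. Then $h=2$. The rigid letters are Met ($\mathtt{atg}$) and Trp ($\mathtt{tgg}$). The triplets that occur out of frame in a product of two rigid codons are

$$\mathtt{tga},\ \mathtt{tgt},\ \mathtt{gat},\ \mathtt{gtg},\ \mathtt{gga},\ \mathtt{ggt}.$$

The first is a stop codon. The others belong to Cys, Asp, Val, and Gly, which also have the codons $\mathtt{tgc}$, $\mathtt{gac}$, $\mathtt{gtc}$, and $\mathtt{ggc}$. Thus the code is tame.

Composing it with the six-letter Dayhoff coding of [20, Table 1] gives letters with 2, 22, 8, 10, 14, and 5 codons. Composing it with the binary coding of that table gives letters with 41 and 20 codons. Neither composition has a rigid letter.

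Head's theorem [10] states that a language is generated by a persistent splicing system iff it is strictly locally testable. With Theorem 9, it gives the following.

THEOREM 12.

1) *A set of amino acid sequences is the translation of a persistent splicing language $D\subseteq X^*$ iff it is regular and all sufficiently long strings over $\{\mathrm{Met},\mathrm{Trp}\}$ are constants for it.*
2) *A language over the Dayhoff alphabet or the binary alphabet is such a translation iff it is regular.*

By Theorem 11, the worst-case widths for $n$-state DFAs in Statement 2 are $(3+o(1))\log_2n$ and $(3+o(1))\log_{20}n$ nucleotides, respectively.

EXAMPLE 1. The language $(\mathrm{Lys}\,\mathrm{Lys})^*$ has a local model, although it is not strictly locally testable. The language $(\mathrm{Met}\,\mathrm{Met})^*$ has none. Neither does the set of all sequences with an even number of cysteines, since no power of Met is a constant for it. The image of that set under the Dayhoff coding does have a local model.

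### 4.2 A Spelling That Reveals the Reading Frame

For a strictly $k$-testable protein language, one expects a model of width $3k$, as in [20, Section 4.3]. The set of all spellings need not be such a model. (Theorem 12 of [20] itself asserts only a containment.)

EXAMPLE 2. The language $\mathrm{Lys}^+$ is strictly 1-testable. Its spellings include $\mathtt a^j$ exactly when $j$ is a positive multiple of 3. No power of $\mathtt a$ is a constant for the set of spellings, so this set is not strictly locally testable.

A suitable choice of synonyms removes the difficulty. Define the spelling $\gamma(w)$ by Table 1. Each amino acid receives its default codon, unless the next codon begins with the nucleotide named in the exception. The last amino acid always receives its default. The rule is well defined, because the first nucleotide of each codon in the table depends only on the amino acid.

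Let $U$ be the set of the 26 codons in the table. Suppose that a codon $x_0x_1x_2$ may be followed by the nucleotide $x_3$ under the rule. If $x_1x_2x_3\in U$, this triplet is listed in the last column.

TABLE 1
THE SPELLING $\gamma$

| Amino acid | Default | Exception | Shifted triplets in $U$ |
|---|---|---|---|
| Asn | aac | | acc |
| Lys | aag | | none |
| Thr | acc | | cct |
| Ile | ata | | tac |
| Met | atg | | tgc, tgg, tgt |
| Tyr | tac | | acc |
| Ser | tcg | | cgc, cgg |
| Cys | tgc | tgt before t | none |
| Trp | tgg | | ggc, ggg |
| Leu | tta | | tac |
| Phe | ttc | | tcg |
| His | cac | cat before c | none |
| Gln | cag | | none |
| Pro | cct | | none |
| Arg | cgc | cgg before t | none |
| Asp | gac | gat before c | none |
| Glu | gag | | none |
| Ala | gct | | none |
| Gly | ggc | ggg before t | none |
| Val | gta | gtc before c | none |

LEMMA 13. *If a string of length 11 occurs at position $t$ in $\gamma(w)$ and at position $t'$ in $\gamma(w')$, then $t\equiv t'\pmod3$.*

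PROOF. Give $\mathtt a$ level 0, give $\mathtt t$ level 1, and give $\mathtt c$ and $\mathtt g$ level 2. The last column of Table 1 shows that whenever a codon $x_0x_1x_2$ is followed by $x_3$ and $x_1x_2x_3\in U$, the level of $x_3$ exceeds that of $x_0$.

Suppose that $t\not\equiv t'$. By symmetry, we may assume $t\equiv t'+1$. The common factor contains three consecutive whole codons of $\gamma(w')$. In $\gamma(w)$, these occupy positions $3i+1,\dots,3i+9$ for some $i$. The levels at positions $3i$, $3i+3$, $3i+6$, and $3i+9$ of $\gamma(w)$ are then strictly increasing. This is impossible with three levels. □

THEOREM 14. *Let $k\ge4$. If a protein language $L$ is strictly $k$-testable, then $\gamma(L)$ is strictly $3k$-testable, and translation maps it bijectively onto $L$. Some strictly $k$-testable protein language has width exactly $3k$.*

PROOF. Bijectivity is clear. Form the triple of prefixes, suffixes, and interior factors of length $3k$ of the strings of $\gamma(L)$. We must show that every string $x$ accepted by this triple lies in $\gamma(L)$.

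By Lemma 13, every factor of $x$ of length 11 has a well-defined *phase*, namely its position modulo 3 in any string $\gamma(w)$. The prefix has phase 0. Since $3k\ge12$, every factor of $x$ of length 12 occurs in $\gamma(L)$, so consecutive phases increase by 1. Consequently, a factor $x[t,t+3k)$ occurs in strings of $\gamma(L)$ only at positions congruent to $t$.

Applied to the suffix, this shows that 3 divides $|x|$ and that $x$ ends in a default codon. Applied to all the factors, it shows that every other codon of $x$, together with the next nucleotide, obeys Table 1. Hence $x=\gamma(w)$ for some $w$.

The prefix, suffix, and interior factors of length $k$ of $w$ are spelled by the prefix, suffix, and in-frame interior factors of length $3k$ of $x$. Each of these occurs in the same role, and in frame, in a string of $\gamma(L)$. Thus $w$ is accepted by a triple for $L$, and $x\in\gamma(L)$.

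For the last assertion, take $L=\{\mathrm{Met}^k,\mathrm{Met}^{k+1}\}$, which is defined by $A=B=\{\mathrm{Met}^k\}$ and $C=\emptyset$. Its only model is $\{(\mathtt{atg})^k,(\mathtt{atg})^{k+1}\}$. For $j<3k$, the strings $(\mathtt{atg})^{k+1}$ and $(\mathtt{atg})^{k+2}$ have the same prefix, suffix, and interior factors of length $j$. So the model is not strictly $j$-testable. □

## 5 Discussion

### 5.1 Related Works

Medvedev [16] represented regular languages as letter-to-letter images of local languages, over an alphabet that grows with the automaton. The closest work to ours is that of Crespi Reghizzi and San Pietro [3], who showed that two preimages per letter suffice, with width about $2.88\log_2n$. They also used a letter with one preimage to show that a smaller alphabet can fail. Lemma 2 extends their argument, and Theorem 9 shows that for tame codes there is no further obstruction.

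Later versions of their construction [4], [2] store sampled states in comma-free code words and use a window of two code words. An earlier use of sampled states is due to Thomas [19]. For $d=1$ without rigid letters, the leading term of our NFA upper bound should therefore be credited to this line of work. Its matching lower bound, the DFA bound, and the treatment of rigid letters and unknown frames are, to our knowledge, new.

Several tools have familiar sources. The connection between constants and strict local testability is due to de Luca and Restivo [6]. Alternating markers with data is standard in symbolic dynamics [11]. MacDonald [13] uses markers to embed subshifts of smaller entropy through a prescribed coding, whereas we must cover a prescribed language exactly. Lemma 5 is in the spirit of coding for memories with defective cells [12], with the added requirement of synchronization. Resolving a short list by a few extra bits is the idea of list decoding with side information [9].

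Recovery of the reading frame from a short window goes back to Crick, Griffith, and Orgel [5], and continues in the theory of circular codes [1]. Under the standard code, no circular code of 20 trinucleotides represents more than 18 amino acids [17], [8]. Thus no fixed choice of one codon per amino acid makes the frame locally recoverable. Lemma 13 reaches all 20 amino acids by looking one nucleotide ahead. Its proof adapts the acyclicity criterion for circular codes of [7]. A different use of synonyms against frame shifts, through hidden stop codons, is proposed in [18].

### 5.2 Concluding Remarks

Persistent splicing of DNA does not by itself make the translated language local. Over the reduced alphabets of [20], it implies regularity and nothing more. Locality does follow if the DNA language contains *all* spellings of its translations. In that case the proof of Lemma 2 applies to every string of length $k+1$, and a language for which all sufficiently long strings are constants is strictly locally testable [6]. Closure under synonymous substitution is thus a sufficient additional hypothesis for the approach of [20].

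Our results describe what the splicing model can generate, and they make no claim about the codon usage of actual genes. The construction of Section 3 is probabilistic and has large constants. We leave open the exact second-order terms in Theorem 11, the characterization for codes that are not tame, and the least window that can replace 11 in Lemma 13 under some other spelling rule.
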